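# The value of advanced warning in rate-limited control of many degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the speed-accuracy trade-off of Nakahira, Liu, Sejnowski and Doyle, advanced warning cancels delay but leaves the worst-case rate error $1/(2^R-1)$ untouched. We ask whether this remains true when many degrees of freedom share one nerve. We study an integrator in $\mathbb R^d$ with disturbances in the Euclidean unit ball and $R$ bits per step per degree of freedom, in the limit $d\to\infty$. As the warning in excess of the delay grows without bound, the minimax error falls from $\sum_{k\ge1}2^{-kR}$ to exactly $\max_{k\ge1}k\,2^{-kR}$, where $k$ ranges over integers. The gain is always less than a factor $e$, and it approaches $e$ at low rates. We also find the exact error for short warnings, and for all warnings when $R\ge2$. The main step is a sharp bound on the volume of an ellipsoid enclosing a polygonal path.

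**Significance.** A planning layer sees disturbances early. It can spend this time on thin, slow axons that carry more bits, or it can keep some of the time and encode several steps of the trail together. The scalar theory gives the second option no value. For a nerve serving many degrees of freedom, we determine the most that this option can be worth and show that it can change the best axon size.

A dancer who knows the next few bars of a routine has more notice than any nerve delay requires. Is the extra notice of any use? Nakahira et al. [1], building on [2], related the worst-case error of a scalar control loop to its total delay $T$ and signaling rate $R$ through the limit

$$\max(0,T)+\frac1{2^R-1}.\tag{1}$$

Warning makes $T$ smaller. Once $T$ reaches zero, this speed-accuracy trade-off (SAT) is flat, so a planning layer should convert all remaining warning into slower and more numerous axons. The same division into delayed and warned regimes appears in the later account of layered control in [3].

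A nerve, however, serves many muscles and joints at once. Sharing also gives a direct meaning to the rates below one bit per step that appear in [1]. In this study, we show that the flat part of Eq. 1 does not survive such sharing, and we find the limit that replaces it.

## Results

### A shared nerve with advanced warning

We use the error dynamics of [1] in $d$ dimensions:

$$x(t+1)=x(t)+w(t)+u(t),\qquad x(0)=0,\qquad |w(t)|\le1,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. For $t=0,1,\dots$, message $t$ is an arbitrary function of $w(0),\dots,w(t)$ with at most $2^{dR}$ values. The control $u(t)$ is an arbitrary function of messages $0,\dots,t-T$. When the integer $T$ is not positive, we call $L=-T$ the *surplus warning*.

**Table 1. Parameters of the model.**

| Parameter | Description |
|---|---|
| $d$ | Number of degrees of freedom |
| $R>0$ | Bits per step per degree of freedom |
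| $\rho=2^{-R}$ | Resolution of one message |
| $T_s,\ T_i,\ T_a$ | Signaling delay, internal delay, advanced warning |
| $T=T_s+T_i-T_a$ | Total delay |

Let $E_d(R,T)$ be the infimum of $\sup_{w,t}|x(t)|$ over all encoders and controllers. Define

$$E(R,T)=\limsup_{d\to\infty}E_d(R,T),\qquad F(R)=\max_{k=1,2,\dots}k\,2^{-kR}.$$

All proofs are in Materials and Methods.

### System SATs with surplus warning

We begin with limits that hold in every dimension.

**Theorem 1.** *For all $d\ge1$, $R>0$ and integers $T,L\ge0$,*

$$E_d(R,T)\ge T+\frac1{2^R-1},\qquad E_d(R,-L)\ge\max\Big\{\frac{2^{-RL}}{2^R-1},\ F(R)\Big\}.$$

The floor $F(R)$ comes from trails that run straight for $k$ steps and then turn. Our main result is that, with many degrees of freedom and long warning, no other trails are harder.

**Theorem 2.** *Let $n=\lfloor L/2\rfloor+1$. If $Rn>1$, then $E(R,-L)\le F\big(\frac{Rn-1}{n+1}\big)$. Consequently, for every $R>0$,*

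$$\lim_{L\to\infty}E(R,-L)=\max_{k\ge1}k\,2^{-kR}.\tag{3}$$

The bounds of Theorem 1 are also attained for several ranges of finite warning.

**Theorem 3.**

*(a) If $T\ge0$, then $E(R,T)=T+1/(2^R-1)$.*

*(b) If $2^{RL}\le5/4$, or if $L=1$ and $2^R\le(1+\sqrt5)/2$, then $E(R,-L)=2^{-RL}/(2^R-1)$.*

*(c) If $R\ge2$, then $E(R,-L)=2^{-R}$ for every $L\ge1$.*

Part (a) says that sharing alone gives no improvement on Eq. 1. Surplus warning alone gives none either: for $d=1$ and integer $2^R$, Eq. 1 is a lower bound at every warning. The improvement needs both.

For $\frac{m-1}m\le\rho\le\frac m{m+1}$, the maximum in Eq. 3 is at $k=m$. The gain from long warning is then $1/[m\rho^{m-1}(1-\rho)]$. This increases with $\rho$ and equals $(1+1/m)^m$ at the right endpoint. It therefore rises from $1$ toward $e$ as the rate decreases.

**Table 2. Minimax errors as $d\to\infty$.**

| $R$ | $L=0$ | $L\to\infty$ | Hardest run length $k$ | Gain |
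|---|---|---|---|---|
| 0.1 | 13.93 | 5.31 | 14 | 2.63 |
| 0.4 | 3.13 | 1.32 | 4 | 2.37 |
| 1 | 1 | 0.5 | 1 or 2 | 2 |
| 2 | 0.33 | 0.25 | 1 | 1.33 |

### Connecting system SATs to the geometry of trails

Call a symmetric matrix $K$ a *contraction* if $0\prec K\preceq I$. In high dimension, $\log_2(1/\det K)$ bits per degree of freedom suffice to multiply a fixed number of estimation errors by $K$, up to a rotation and a small remainder (Lemma 2). Theorem 2 thus reduces to the following statement about paths.

**Theorem 4.** *Let $R>0$, let $w_1,\dots,w_n\in\mathbb R^d$ have norm at most $1$, and put $y_s=w_1+\dots+w_s$. There is a contraction $K$ such that*

$$\det K\ge2^{-nR}\qquad\text{and}\qquad|Ky_s|\le F(R)\quad(1\le s\le n).$$

The constant is sharp at every rate. Take a staircase of $N$ orthogonal runs of $k$ unit steps each. Its corners span a parallelepiped of volume $k^N$, whose image under $K$ has volume at least $k^N\rho^{Nk}$. By Hadamard's inequality, some corner has $|Ky_s|\ge k\rho^k$.

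Fine sampling gives a statement about continuous trails.

**Corollary.** *Let $\mathcal N_d(\epsilon)$ be the least number of uniform balls of radius $\epsilon$ that cover the $1$-Lipschitz curves $[0,1]\to\mathbb R^d$ starting at $0$. Then*

$$\limsup_{d\to\infty}\frac1d\ln\mathcal N_d(\epsilon)\le\frac1{e\epsilon},$$

*with equality whenever $1/(e\epsilon)$ is an integer.*

### Nerve composition in the planning layer

Impose the component SAT $R=\lambda T_s$ of [1] per degree of freedom, with the value $\lambda=0.1$ used there. Take $T_a-T_i=7$.

Eq. 1 selects $T_s=7$, so that signals arrive just in time, and the error is $1.60$. By Theorem 3(a), slower axons give an error above $2$. By Theorem 3(b), the choice $T_s=6$ gives $1.28$ as $d\to\infty$.

A nerve of the same cost that carries fewer bits thus has a 20% smaller error. In this example, the best planning axons are strictly faster than the task's deadline requires.

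## Discussion

### Comparisons with previous studies

*Lookahead in coding.* Ma and Ishwar [4] showed that, for Gauss–Markov sources in a region of low distortions, one frame of decoding delay matches the sum rate of joint coding. Theorem 3(c) is a worst-case counterpart. Jinan, Parag and Tyagi [5] found the optimal accuracy for tracking a high-dimensional autoregressive process without warning. Theorem 3(a) uses a similar successive update and is routine.

In those studies the temporal correlation of the source is prescribed. Here an adversary chooses it, and the error is bounded at every step. Eq. 3 resolves this choice at all rates, including $R<1$, where the one-step volume bound $2^{-R}$ is unattainable.

*Metric entropy.* Kolmogorov and Tikhomirov [6] proved that $\ln\mathcal N_1(\epsilon)\sim(\ln2)/\epsilon$. The Corollary replaces $\ln 2$ by $1/e$ per dimension when the dimension is large. We know of no earlier statement of this constant, of Eq. 3, or of Theorem 4.

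*Borrowed tools.* The volume arguments for Theorem 1 are standard in rate-limited control [7]. Lemma 2 adapts the use of Gaussian codebooks for non-Gaussian data [8].

The proof of Theorem 4 uses the duality of optimal design [9], total positivity for loaded strings [10], and convexity along parallel displacements in the manner of Rogers and Shephard [11]. Krein's theorem that point masses minimize an individual eigenvalue of a string [12] is a precedent for the extremal staircase.

### Assumptions and limitations

The lower bounds and Theorem 4 hold in every dimension. The controllers are asymptotic in $d$ and use random codebooks, so they make no prediction for a three-dimensional system such as the eye. They also assume Euclidean bounds, noiseless signaling and unrestricted computation.

For $R<2$ and finite warnings outside Theorem 3(b), we have bounds but no exact formula. We do not know whether the floor is reached at a finite warning for these rates.

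## Conclusions

When many degrees of freedom share a nerve, surplus warning reduces the rate error as well as the delay error. In the integrator model, long warning replaces the sum of the sequence $2^{-kR}$ by the area of the largest rectangle beneath it. Warning and signaling rate are therefore partly interchangeable, but warning alone cannot reduce the rate error by more than a factor $e$.

## Materials and Methods

Put $y(t)=\sum_{s\le t}w(s)$ and $\hat y(t)=-\sum_{s\le t}u(s)$, so that $x(t+1)=y(t)-\hat y(t)$. Control is then equivalent to estimating $y(t)$ from messages $0,\dots,t-T$. We write $\mathbb B$ for the unit ball, $\|\cdot\|$ for the operator norm, and $\ln_+=\max(0,\ln)$.

### Lower bounds

*Proof of Theorem 1.* Consider a scheme with error at most $\epsilon$. Given messages $0,\dots,t$, let $S_t$ be the set of compatible values of $y(t)$. Let $r_t$ be the radius of a ball with the same volume as the closure of $S_t$.

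The at most $2^{dR}$ candidates for $S_t$ cover $S_{t-1}+\mathbb B$. By the Brunn–Minkowski inequality, the messages can be chosen successively so that $r_t\ge\rho(r_{t-1}+1)$. Hence $\liminf r_t\ge1/(2^R-1)$.

If $T\ge0$, these messages fix $\hat y(t+T)$, while $y(t+T)$ ranges over $S_t+T\mathbb B$. Thus $\epsilon\ge r_t+T$. If $T=-L$, then $\hat y(t)$ has at most $2^{dRL}$ possible values, and comparing volumes gives $\epsilon\ge\rho^Lr_t$.

For the floor, let $w$ be constant on each of $N$ consecutive runs of $k$ steps. The values of $y$ at the ends of the runs fill a set of volume $k^{dN}\operatorname{vol}(\mathbb B)^N$. They are estimated from $Nk+L$ messages, so $2^{R(Nk+L)}\epsilon^N\ge k^N$. Letting $N\to\infty$ gives $\epsilon\ge k\rho^k$. ∎

*The scalar case.* Let $d=1$ and $2^R=m+1$ with $m$ a positive integer, and suppose $\epsilon<1/m$. Choose $\ell\in(2\epsilon,2/m)$ and an integer $q$ with $q(2-m\ell)\ge\ell$.

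Consider all blocks of $q$ disturbances with entries in $\{-1+i\ell:0\le i\le m\}$, together with the all-ones block. Distinct concatenations of $N$ blocks have partial sums that differ somewhere by at least $\ell$, so they need distinct message sequences. Hence $((m+1)^q+1)^N\le(m+1)^{qN+L}$, which fails for large $N$.

### An inequality for random partitions

Fix an integer $m\ge1$. Until Step 5 below, we take

$$\rho=\frac m{m+1},\qquad\delta=\ln\frac{m+1}m,\qquad F=F(R)=\frac{m^{m+1}}{(m+1)^m}.$$

For weights $c_1,\dots,c_n\ge0$, write $c[i,j)=c_i+\dots+c_{j-1}$. For $J=\{j_1<\dots<j_r\}\subseteq\{1,\dots,n\}$, put

$$\Pi(J)=\prod_{i=1}^rc[j_i,j_{i+1}),\qquad j_{r+1}=n+1,\qquad\Pi(\emptyset)=1.$$

**Lemma 1.** *If $J$ is random and $\mu_j=\Pr(j\in J)$ lies in $[\frac1{m+1},\frac1m]$ for every $j$, then*

$$\mathbb E\ln\Pi(J)\le n\delta+\sum_j\big[\mu_j\ln(F\mu_j)+c_j-\mu_j\big].$$

*Proof.* By increasing the weights slightly and passing to a limit, we may assume $c>0$. Extend $c$ with period $n$ and redefine $j_{r+1}=j_1+n$. This can only increase $\Pi(J)$. Put

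$$a_t=\ln c[t,t+m),\qquad b_t=\ln c[t,t+m+1),$$

$$\bar a_j=\frac1{m+1}\sum_{t=j-m}^{j}a_t,\qquad\bar b_j=\frac1m\sum_{t=j-m}^{j-1}b_t.$$

For all $i<j$ we claim that

$$\ln c[i,j)\le(m+1)\bar a_i-m\bar b_i+\sum_{t=i-m}^{j-m-1}(b_t-a_t).\tag{4}$$

Equality holds at $j=i+m$. When $j$ increases by one, the left side increases by $\ln(1+c_j/c[i,j))$ and the right side by $\ln(1+c_j/c[j-m,j))$. The left increment is at least the right one for $j<i+m$, and at most the right one for $j\ge i+m$. This proves Eq. 4.

Sum Eq. 4 over the pairs $(j_i,j_{i+1})$. The final sums together cover one period, so

$$\ln\Pi(J)\le\sum_{j\in J}\big[(m+1)\bar a_j-m\bar b_j\big]+\sum_{j=1}^n(\bar b_j-\bar a_j).$$

This also holds for $J=\emptyset$, because $b_t\ge a_t$. Taking expectations gives

$$\mathbb E\ln\Pi(J)\le\sum_j\Big[\big((m+1)\mu_j-1\big)\bar a_j+(1-m\mu_j)\bar b_j\Big].\tag{5}$$

Both coefficients are nonnegative by hypothesis.

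Counting the occurrences of each weight shows that

$$\sum_{t=j-m}^jc[t,t+m)=\sum_{t=j-m}^{j-1}c[t,t+m+1).$$

Call this common value $m(m+1)M_j$. Then $\sum_jM_j=\sum_jc_j$. By concavity, $\bar a_j\le\ln(mM_j)$ and $\bar b_j\le\ln((m+1)M_j)$.

The $j$th term of Eq. 5 is therefore at most $\delta+\mu_j\ln(FM_j)$. The inequality $\mu_j\ln(M_j/\mu_j)\le M_j-\mu_j$ completes the proof. ∎

### Proof of Theorem 4

We take a worst counterexample and associate a random set $J$ with it. The fact that neither repeating nor deleting a step makes the counterexample worse will give exactly the hypothesis of Lemma 1.

*Step 1: a worst counterexample.* We seek $P=K^2$ by minimizing $-\ln\det P$ subject to $0\prec P\preceq I$ and $y_s^\top Py_s\le F^2$ for all $s$. This convex problem attains its minimum and is strictly feasible. Its value is therefore $\sup_{c\ge0}H(w,c)$, where

$$H(w,c)=\min_{0\prec P\preceq I}\big[\operatorname{tr}P\Gamma-\ln\det P\big]-\sum_sc_s,\qquad\Gamma=F^{-2}\sum_sc_sy_sy_s^\top.\tag{6}$$

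If $\gamma_i$ are the eigenvalues of $\Gamma$, the minimum in Eq. 6 equals $\sum_if(\gamma_i)$, where

$$f(\gamma)=\min_{0<p\le1}(p\gamma-\ln p)=\begin{cases}\gamma,&\gamma\le1,\\1+\ln\gamma,&\gamma\ge1.\end{cases}$$

We must show that $H\le2n\delta$. Fix $d$ and suppose otherwise. We have

$$H-2n\delta\le d+d\ln_+\Big(n^2F^{-2}\sum_sc_s\Big)-\sum_sc_s-2n\delta,$$

which tends to $-\infty$ as $n+\sum_sc_s\to\infty$. Hence $H-2n\delta$ attains a positive maximum over all $n\ge0$, $w$ and $c$.

Fix the maximizing $n$ and $c$. Then $n\ge1$. Also $c_n>0$, since otherwise deleting the last step would increase $H-2n\delta$.

*Step 2: a normal form for the path.* Let $A_{sj}=1$ for $j\le s$ and $A_{sj}=0$ otherwise. Let $C=\operatorname{diag}(c)$, and let $W$ have rows $w_j^\top$. For $\mu\in(0,\infty)^n$, put

$$D=\operatorname{diag}(\mu),\qquad B=F^{-2}D^{-1/2}A^\top CAD^{-1/2},\qquad V=D^{1/2}W.$$

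Then $\Gamma=V^\top BV$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B$, padded with zeros. Let the columns of $U$ be corresponding orthonormal eigenvectors.

Every positive eigenvalue is simple. Indeed, if $Bz=\beta z$ and $\xi=AD^{-1/2}z$, with $\xi_0=0$, then

$$F^2\beta\mu_j(\xi_j-\xi_{j-1})=\sum_{s\ge j}c_s\xi_s,$$

so $\xi_n$ determines $\xi$. Positive eigenvalues are thus smooth in $\mu$, with $\partial\ln\beta_i/\partial\ln\mu_j=-U_{ji}^2$.

Horn's inequality [13, §3.3] states that decreasingly ordered singular values satisfy

$$\sum_i g(\sigma_i(XY))\le\sum_i g(\sigma_i(X)\sigma_i(Y))$$

whenever $g$ is continuous on $[0,\infty)$ and $t\mapsto g(e^t)$ is convex and increasing. Apply it to $B^{1/2}V$ with $g(\sigma)=f(\sigma^2)$. The eigenvalues $\nu_i$ of $V^\top V$ sum to at most $\sum_j\mu_j$. Taking $p=1/\max(1,\beta)$ in the definition of $f$ gives $f(\beta\nu)\le\ln_+\beta+\nu$. Hence, for every path and every $\mu$,

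$$H(w,c)\le G(\mu):=\sum_{i\le d}\ln_+\beta_i+\sum_j\mu_j-\sum_jc_j.\tag{7}$$

Since $\beta_1\ge B_{jj}\ge c_n/(F^2\mu_j)$, the function $G$ attains its minimum. Fix a minimizer $\mu$, and let $k$ be the number of indices $i\le d$ with $\beta_i>1$.

Near $\mu$, the function $G$ is smooth unless $k<d$ and $\beta_{k+1}=1$. In that exceptional case it is the maximum of two smooth functions, and a convex combination of their gradients vanishes. In either case,

$$\mu_j=\sum_i\theta_iU_{ji}^2,\qquad\theta_1=\dots=\theta_k=1,\quad\theta_{k+1}=\theta\in[0,1],\tag{8}$$

with all later $\theta_i$ equal to zero. Outside the exceptional case, $\theta=0$.

Now choose the path with $V_{ji}=\sqrt{\theta_i}\,U_{ji}$, using a zero column wherever $\theta_i=0$. Its steps are unit vectors by Eq. 8. It has $\Gamma=\operatorname{diag}(\theta_i\beta_i)$, and $\sum_j\mu_j=k+\theta$, so equality holds in Eq. 7. This path is therefore also a worst counterexample, and we use it from now on.

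*Step 3: repeating and deleting a step.* Replace $w_j$ by $(1+\tau)w_j$, and write $\Gamma_\tau$ and $H_\tau$ for the resulting quantities. Let $\Lambda$ be the positive part of $I-\Gamma$. Since $\operatorname{tr}P\Lambda\le\operatorname{tr}\Lambda$ when $P\preceq I$, Eq. 6 gives

$$H_\tau\ge d+\ln\det(\Gamma_\tau+\Lambda)-\operatorname{tr}\Lambda-\sum_sc_s,$$

with equality at $\tau=0$.

We can write $\Gamma_\tau+\Lambda=Y_\tau Y_\tau^\top$, where the columns of $Y_\tau$ are the vectors $\sqrt{c_s}\,y_s(\tau)/F$ and the columns of $\Lambda^{1/2}$. The difference $Y_\tau-Y_0$ is $\tau$ times a matrix of rank one, so every $d\times d$ minor of $Y_\tau$ is affine in $\tau$.

By Cauchy–Binet, $\det(\Gamma_\tau+\Lambda)^{1/2}$ is the Euclidean norm of the vector of these minors. It is thus convex in $\tau$. Its logarithmic derivative at zero is

$$\sum_i\frac{\theta_i\beta_iU_{ji}^2}{\max(1,\theta_i\beta_i)}=\sum_i\theta_iU_{ji}^2=\mu_j.$$

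Consequently $H_\tau\ge H_0+2\ln(1+\tau\mu_j)$ whenever $1+\tau\mu_j>0$.

The choice $\tau=1$ is realized by a path of $n+1$ unit steps, with weight zero at the new vertex. Maximality gives $\ln(1+\mu_j)\le\delta$.

The choice $\tau=-1$ is realized by a path of $n-1$ steps, with the weights of the coinciding vertices added. If $j=1$, we instead drop $c_1$, which cannot decrease $H$. Maximality gives $1-\mu_j\le e^{-\delta}$. Together,

$$\frac1{m+1}\le\mu_j\le\frac1m\qquad\text{for every }j.\tag{9}$$

*Step 4: the random set.* Fix $r\ge1$ with $\beta_r>0$. For $r$-element subsets of $\{1,\dots,n\}$, write $J\prec S$ if

$$j_1\le s_1<j_2\le s_2<\dots<j_r\le s_r.$$

Subtracting consecutive rows shows that the minor of $A$ with rows $S$ and columns $J$ equals $1$ if $J\prec S$, and equals $0$ otherwise. Write $c^S=\prod_{s\in S}c_s$ and $\mu^J=\prod_{j\in J}\mu_j$. The minors of $A^\top CA$ are

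$$Q(J,J')=\sum_{S:\ J\prec S,\ J'\prec S}c^S\ge0.$$

For a given $S$, the number of sets $J'\prec S$ is $\prod_i(s_i-s_{i-1})$, with $s_0=0$. This is at most $F^re^{n\delta}$, because $g\le Fe^{g\delta}$ for every positive integer $g$. Also $\sum_{S\succ J}c^S=\Pi(J)$. The row sums of $Q$ therefore satisfy

$$Q_J:=\sum_{J'}Q(J,J')\le F^re^{n\delta}\,\Pi(J).\tag{10}$$

The matrix of $r\times r$ minors of $B$ is entrywise nonnegative. Its largest eigenvalue $\beta_1\cdots\beta_r$ is simple, with unit eigenvector $(\det U_{J,\{1,\dots,r\}})_J$. By the Perron–Frobenius theorem, the nonzero entries of this vector have one sign.

Let $p(J)$ be the squares of these entries. By Cauchy–Binet, $p$ is a probability distribution with $\Pr(j\in J)=\sum_{i\le r}U_{ji}^2$.

Put $\psi_J=\sqrt{p(J)/\mu^J}$ and $Z=F^{2r}\beta_1\cdots\beta_r$. The eigenvector equation reads $(Q\psi)_J=Z\mu^J\psi_J$. Thus $\psi_JQ(J,J')\psi_{J'}/Z$ is a distribution on pairs whose marginals both equal $p$. Under it,

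$$\mathbb E\,\frac{Z\mu^J\psi_J}{Q_J\psi_{J'}}\le\sum_{J:\,p(J)>0}\ \sum_{J'}\frac{p(J)Q(J,J')}{Q_J}=1.$$

Apply Jensen's inequality. The terms $\mathbb E\ln\psi_J$ and $\mathbb E\ln\psi_{J'}$ cancel, leaving $\ln Z\le\mathbb E\ln(Q_J/\mu^J)$. With Eq. 10, this gives

$$\sum_{i\le r}\ln\beta_i\le n\delta+\mathbb E\Big[\ln\Pi(J)-\sum_{j\in J}\ln(F\mu_j)\Big].\tag{11}$$

Eq. 11 also holds for $r=0$, with $J=\emptyset$.

Now take $r=k+1$ with probability $\theta$, and $r=k$ otherwise. By Eq. 8, the resulting random set has inclusion probabilities $\mu_j$. By Eq. 9, Lemma 1 applies. Averaging Eq. 11 and using the lemma gives

$$\sum_{i\le d}\ln_+\beta_i\le2n\delta+\sum_jc_j-\sum_j\mu_j.$$

This says that $H=G(\mu)\le2n\delta$, a contradiction. The theorem follows for $\rho=m/(m+1)$.

*Step 5: the remaining rates.* For $m\ge2$, we have $F=m\rho^m$ between $\rho_0=(m-1)/m$ and $\rho_1=m/(m+1)$. Write $\rho=\rho_0^{1-\tau}\rho_1^\tau$, and let $P_0,P_1$ be the matrices found at the endpoints.

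Choose an invertible $M$ and a positive diagonal $\Delta$ with $P_0=M^\top M$ and $P_1=M^\top\Delta M$. Put $P=M^\top\Delta^\tau M$. Then $\det P\ge\rho^{2n}$, and Hölder's inequality gives

$$z^\top Pz\le(z^\top P_0z)^{1-\tau}(z^\top P_1z)^\tau\qquad\text{for all }z.$$

Thus $K=P^{1/2}$ is a contraction with $|Ky_s|\le m\rho^m$.

For $\rho<1/2$ we have $F=\rho$. Apply the case $\rho=1/2$ inside the span of the path, which has dimension at most $n$. Multiply that contraction by $2\rho$ and extend it by the identity. ∎

### From contractions to messages

**Lemma 2.** *Fix an integer $n$ and numbers $M,b,\eta>0$. For all large $d$, there is a set $\mathcal C$ of at most $2^{d(b+\eta)}$ matrices in $\mathbb R^{d\times n}$ with the following property. For every $X\in\mathbb R^{d\times n}$ with $\|X\|\le M$ and every contraction $K$ with $\det K\ge2^{-b}$, some $\hat X\in\mathcal C$ and some orthogonal $O$ satisfy*

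$$\|X-\hat X-OKX\|\le\eta.$$

*Proof.* Compress $K^2$ to an $n$-dimensional subspace containing the columns of $X$. Let $V=(v_1,\dots,v_n)$ be an orthonormal eigenbasis of the compression, with eigenvalues $\kappa_i^2\le1$. By eigenvalue interlacing, $\prod_i\kappa_i\ge2^{-b}$.

Write $X=V\Sigma$. The Gram matrix of $KX$ is $\Sigma^\top\operatorname{diag}(\kappa_i^2)\Sigma$. By polar decomposition and continuity of the matrix square root, it suffices to make the Gram matrix of $X-\hat X$ close to this one, to a tolerance independent of $d$.

We may therefore round $\Sigma$ and $\kappa$ to finite grids independent of $d$, with $0<\kappa_i<1$ and $\prod_i\kappa_i\ge2^{-b-\eta/4}$. We may also round $V$ to a net of orthonormal frames of size $e^{O(d)}$.

We take $\hat X=\hat V\Sigma$. For each grid value of $\kappa$, we then need a list of matrices $\hat V$ such that every $V$ in the net has a match. A match means that the Gram matrix of $V-\hat V$ is close to $\operatorname{diag}(\kappa_i^2)$.

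Draw $\hat v_i=\sqrt{1-\kappa_i^2}\,z_i$ with independent $z_i\sim N(0,I/d)$. Compare this with the tilted law under which $z_i=\sqrt{1-\kappa_i^2}\,v_i+\kappa_ig_i$, with independent $g_i\sim N(0,I/d)$. Under the tilted law,

$$v_i-\hat v_i=\kappa_i^2v_i-\kappa_i\sqrt{1-\kappa_i^2}\,g_i,$$

so a match has probability tending to one. The logarithm of the ratio of the tilted density to the original density, divided by $d$, is

$$\sum_i\Big(-\ln\kappa_i+\tfrac12|z_i|^2-\tfrac12|g_i|^2\Big).$$

Under the tilted law, this tends in probability to $-\sum_i\ln\kappa_i$. Both limits are uniform in $V$ by rotation invariance.

A draw from the original law thus matches with probability at least $2^{-d(b+\eta/3)}$ for large $d$. A list of $\lceil2^{d(b+2\eta/3)}\rceil$ independent draws misses a given $V$ with probability at most $\exp(-2^{d\eta/3})$. A union bound over the net shows that a suitable list exists. The grids multiply the codebook size only by a constant. ∎

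### Long warning

*Proof of Theorem 2.* Put $R'=(Rn-1)/(n+1)$ and $F'=F(R')$. Since $R'F'\le\max_{z>0}z2^{-z}<0.54$, we have $R'(F'+\eta)\le0.6$ for small $\eta>0$.

Divide time into blocks of $n$ steps. Suppose the last value of $y$ before a block has been estimated within $F'+\eta$; initially this error is zero. Subtract that estimate from the $n$ values of $y$ in the block. The resulting vectors are vertices of a path from the origin with $N=n+\lceil F'+\eta\rceil$ steps of length at most one. Moreover,

$$R'N\le R'(n+1)+0.6=Rn-0.4.$$

Theorem 4 at rate $R'$ and Lemma 2 give estimates of the whole block within $F'+\eta$. They use at most $2^{d(Rn-0.4+\eta)}$ codewords, and this is at most $\lfloor2^{dR}\rfloor^n$ for small $\eta$ and large $d$.

A block starting at time $t$ can thus be sent in messages $t+n-1,\dots,t+2n-2$. These arrive in time because $2n-2\le L$. Induction over blocks, followed by $\eta\to0$, proves the upper bound. Eq. 3 follows from Theorem 1 and the continuity of $F$. ∎

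*Proof of the Corollary.* Fix $h>1/(e\epsilon)$ and sample a curve at spacing $1/n$. For $\rho=e^{-h/n}$ we have $F\le n/(eh)$. Theorem 4, rescaled by $1/n$, and Lemma 2 give a cover by at most $e^{d(h+\eta)}$ step functions with error $1/(eh)+1/n+\eta$. This error is below $\epsilon$ for large $n$ and small $\eta$.

Conversely, the volume count for $k$ straight runs gives $\mathcal N_d(\epsilon)\ge(k\epsilon)^{-dk}$. Take $k=1/(e\epsilon)$ when this is an integer. ∎

### Short warning

*Proof of Theorem 3.* The lower bounds are in Theorem 1. For the upper bounds we use an idealized game.

At step $t$, a matrix $X_t$ holds the errors in provisional estimates of $y(t-L),\dots,y(t)$, starting from $X_0=(0,\dots,0,w(0))$. The player chooses a contraction $K_t$ with $\det K_t\ge\rho$. The first column of $K_tX_t$ is the final error. To form $X_{t+1}$, append to $K_tX_t$ its last column plus $w(t+1)$, and delete the first column.

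Suppose a strategy at a rate $R'<R$ keeps $X_t$ uniformly bounded and all final errors at most $\epsilon$. We claim that $E(R,-L)\le\epsilon$.

The encoder plays the strategy scaled by $1+\eta$. By Lemma 2, it can send $\hat X$ such that $X_t-\hat X=OK_tX_t+\Delta$ and $\|\Delta\|\le\eta$. The controller adds $\hat X$ to its estimates, and it initializes each new estimate to the preceding one. The encoder continues the game from $OK_tX_t$ in coordinates rotated by $O$, adding the last column of $\Delta$ to the next disturbance.

Each column then equals the true error when it is created, and drifts from it by at most $\eta$ per update. The true final error is at most $(1+\eta)\epsilon+(L+1)\eta$, which proves the claim.

Each strategy below remains valid at slightly smaller rates, with a bound continuous in the rate. It therefore suffices to analyze the game. Put $r=\rho/(1-\rho)$, so that $\rho(r+1)=r$.

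*Part (a).* For $L=0$, shrink the direction of the single column by $\rho$. The error stays at most $r$. For $T>0$, use the estimate of $y(t-T)$, which adds at most $T$.

*Part (c).* It suffices to take $L=1$ and $\rho^2\le1/12$. Write $X_t=(z,z+w)$ and suppose $|z|\le1/2$. The singular values $\sigma_1\ge\sigma_2$ of $Y=(z/\rho,\ 2(z+w))$ satisfy

$$\sigma_1\sigma_2\le\frac{2|z||w|}\rho\le\frac1\rho,\qquad\sigma_1^2\le\frac1{4\rho^2}+9\le\frac1{\rho^2}.$$

Let $K$ divide the two left singular directions by $\max(1,\sigma_i)$. Then $\det K\ge\rho$ and $\|KY\|\le1$. Hence $|Kz|\le\rho$, and $|K(z+w)|\le1/2$ continues the induction.

*Part (b), one step.* Write $X_t=(z,z+w)$ and suppose $|z|\le r$. Shrink the direction of $z$ by $\rho$, using any direction if $z=0$. Then $|Kz|\le\rho r$. If $\xi\in[0,1]$ is the magnitude of the component of $w$ in that direction, then

$$|K(z+w)|^2\le\rho^2(r+\xi)^2+1-\xi^2.$$

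The right side is concave in $\xi$, with derivative $2(\rho r-1)$ at $\xi=1$. The condition $2^R\le(1+\sqrt5)/2$ is equivalent to $\rho r\ge1$. The maximum is then at $\xi=1$ and equals $r^2$, as required.

*Part (b), several steps.* Let $L\ge1$, $\sigma=\rho^L\ge4/5$ and $\epsilon=\sigma r$. Bernoulli's inequality gives $L/r\le1/\sigma-1\le1/4$, so $\epsilon\ge3.2L$.

Take $K_t=I-(1-\rho)v_tv_t^\top$, where $v_t$ is the direction of the first column of $X_t$, or any unit vector if that column is zero. Write the final error as $a_tv_t$ with $a_t\ge0$. Then $a_0=0$ and

$$a_tv_t=\rho\,(a_{t-1}v_{t-1}+q_t),\qquad q_t=K_{t-1}\cdots K_{t-L}\,w(t-L),\tag{12}$$

with $q_t=0$ for $t<L$. Adjacent columns of $X_t$ differ by at most one, so it remains only to prove $a_t\le\epsilon$.

Suppose $a_t>\epsilon$. Put $\alpha=0.9\epsilon$, so that $L/\alpha<0.35$. Let $s<t$ be the last time with $a_s\le\alpha$.

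Measure the distance between two lines by the sine of their angle, which is a metric. Let $\phi_i$ be the distance between $q_i$ and $v_i$, with $\phi_i=0$ if $q_i=0$. Projecting Eq. 12 orthogonally to $v_i$ shows that $v_{i-1}$ and $v_i$ are within $\phi_i/\alpha$ for $s+2\le i\le t$.

For $s+L<i\le t$, put

$$\Phi_i=\phi_i+\frac1\alpha\sum_{l=0}^{L-1}\phi_{i-l}.$$

Recover $w(i-L)$ from $q_i$ by applying $K_{i-1}^{-1},\dots,K_{i-L}^{-1}$ in turn. The map $K_j^{-1}$ does not increase distance to $v_j$. By the triangle inequality, the vector to which it is applied is therefore within $\Phi_i$ of $v_j$.

At distance $\phi$, this map multiplies squared length by $\phi^2+\rho^{-2}(1-\phi^2)\ge\rho^{-2(1-\phi^2)}$. Since $|w(i-L)|\le1$,

$$|q_i|\le\sigma^{1-\min(1,\Phi_i^2)}\le\sigma+(1-\sigma)\Phi_i^2.$$

For $s<i\le s+L$, the same bound holds with $\Phi_i:=1$.

Take the inner product of Eq. 12 with $v_i$. Using $\langle q_i,v_i\rangle\le|q_i|(1-\phi_i^2/2)$ and $\epsilon=\rho(\epsilon+\sigma)$, we obtain

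$$a_i-\epsilon\le\rho\Big[a_{i-1}-\epsilon-\frac\sigma2\phi_i^2+(1-\sigma)\Phi_i^2\Big]\qquad(s<i\le t).\tag{13}$$

By Cauchy–Schwarz and $\rho^{-l}\le1/\sigma$ for $l\le L$,

$$\sum_{i=s+L+1}^t\rho^{-i}\Phi_i^2\le1.35\Big(1+\frac{0.35}\sigma\Big)\sum_{i=s+1}^t\rho^{-i}\phi_i^2\le2\sum_{i=s+1}^t\rho^{-i}\phi_i^2.$$

Since $2(1-\sigma)\le\sigma/2$, these terms are absorbed by the negative terms when Eq. 13 is iterated. Only the first $L$ steps remain, and

$$a_t-\epsilon\le\rho^{t-s}\Big[-0.1\epsilon+\frac{L(1-\sigma)}\sigma\Big]\le\rho^{t-s}(-0.32L+0.25L)<0.$$

This contradicts $a_t>\epsilon$. ∎
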